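# The optimal rate of viscosity approximation for monotone inclusion problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods for the inclusion $0\in(X+Y)t$ converge strongly to a prescribed solution $q$. We determine how fast $q$ can be approximated in an infinite-dimensional separable Hilbert space. Let $X$ be monotone and $L$-Lipschitz, let $Y$ be maximal monotone, and let $X+Y$ satisfy an error bound with a concave modulus $\omega$ such that $\omega(\rho)\ge 640\rho/L$. If $D$ bounds the distances from $q$ to the starting point and to its image under the contraction, then the optimal error after $N$ evaluations has order $\min\{D,\sqrt{D\,\omega(LD/N)}\}$. For convex minimization, $N$ is replaced by $N^2$. The constants depend only on the contraction constant. A self-adaptive viscosity algorithm attains these rates without knowing $\omega$. Conversely, for every deterministic or randomized algorithm there is one problem on which the lower bound holds for all $N$ simultaneously, with any prescribed probability less than one. In particular, under a linear error bound some solution can be found at a linear rate, but the optimal rate for the prescribed solution is $N^{-1/2}$ in general and $N^{-1}$ for convex minimization.

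*MSC:* 47H05, 47J25, 65K15, 90C60

*Keywords:* Inclusion problem; Viscosity approximation; Error bound; Oracle complexity; Minimum-norm solution

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space. We study the inclusion problem

$$\text{find } t\in\mathbb H \text{ such that } 0\in (X+Y)t, \tag{1.1}$$

where $X:\mathbb H\to\mathbb H$ is monotone and Lipschitz continuous and $Y:\mathbb H\to2^{\mathbb H}$ is maximal monotone. Its solution set is denoted by $\Psi$. Tseng [1] proved weak convergence of the iteration

$$z_r=(I+\vartheta Y)^{-1}(t_r-\vartheta Xt_r),\qquad t_{r+1}=z_r-\vartheta(Xz_r-Xt_r). \tag{1.2}$$

The viscosity technique of Halpern [2] and Moudafi [3] mixes such an iteration with a contraction $f$. The convergence then becomes strong, and the limit is the unique point satisfying

$$q=P_\Psi f(q). \tag{1.3}$$

For example, $f(t)=\eta t$ with $0\le\eta<1$ selects the solution of minimum norm.

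Gibali and Thong [4] applied this technique to (1.2). Recently, Suantai, Chuasuk, Cholamjiak, Tan and Peeyada [5] sought faster strong convergence through two inertial terms and self-adaptive step sizes $\vartheta_r$:

$$\begin{aligned}
w_r&=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}),\\
z_r&=(I+\vartheta_rY)^{-1}(w_r-\vartheta_rXw_r),\\
y_r&=z_r-\vartheta_r(Xz_r-Xw_r),\\
t_{r+1}&=\delta_rf(y_r)+(1-\delta_r)y_r.
\end{aligned} \tag{1.4}$$

They proved that $t_r\to q$ and examined the speed numerically. Their work raises the question of how fast $\|t_r-q\|$ can tend to zero, for (1.4) or for any other method.

The known sharp results mostly concern the residual. Sabach and Shtern [6] and Lieder [7] obtained $O(1/N)$ residual bounds for viscosity and Halpern iterations, and Park and Ryu [8] proved a matching lower bound. For the distance to $q$, no uniform rate is possible without a further hypothesis; see [9] for an impossibility result in bilevel optimization. Nemirovsky [10] determined the complexity of linear equations under source conditions. For nonlinear problems, the usual hypothesis is an error bound

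$$\operatorname{dist}(t,\Psi)\le\omega(\|v\|)\qquad\text{whenever } v\in(X+Y)t. \tag{1.5}$$

Under (1.5), methods without viscosity converge to *some* solution, linearly when $\omega$ is linear and polynomially when it is of Hölder type [11–13]. For selecting a solution of a convex minimization problem, accelerated methods with polynomial rates under Hölderian error bounds were given by Chen, Shi, Jiang and Wang [14] and by Cao, Jiang, Yazdandoost Hamedani and Mokhtari [15]. We know of no earlier lower bound that decides whether selection must be slower under (1.5).

We show that it must, and we find the optimal rate. In an infinite-dimensional separable space, and for every concave modulus with $\omega(\rho)\ge640\rho/L$, this rate is

$$\mathcal R_\nu(N)=\min\Big\{D,\ \sqrt{D\,\omega\big(LD/N^{\nu}\big)}\Big\}, \tag{1.6}$$

up to factors depending only on the contraction constant. Here $N$ counts evaluations, $L$ is the Lipschitz constant of $X$, and $D$ bounds $\|t_0-q\|$ and $\|f(q)-q\|$. The exponent is $\nu=1$ for monotone inclusions and $\nu=2$ for convex minimization.

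**Table 1.** Optimal order of the distance to $q$ for large $N$.

| Modulus $\omega(\rho)$ | Monotone inclusions | Convex minimization |
|---|---|---|
| $\kappa\rho$, with $\kappa L\ge640$ | $D\sqrt{\kappa L/N}$ | $D\sqrt{\kappa L}/N$ |
| $\kappa\rho^\gamma+640\rho/L$, with $0<\gamma<1$ | $N^{-\gamma/2}$ | $N^{-\gamma}$ |

The main contribution is the lower bound. It allows any number of inertial terms, any step-size rule, unlimited memory and randomization. The hard problem does not depend on $N$, so even a rate $o(\mathcal R_\nu(N))$ with problem-dependent constants is impossible. We also show that, under a linear error bound and with suitable parameters, (1.4) already has the optimal exponent $1/2$ for monotone inclusions.

Our upper bounds combine known tools: Tikhonov regularization, Tseng's step, and the inertial step of Nesterov and of Beck and Teboulle [16]. In the lower bound, revealing one direction per evaluation goes back to Nemirovsky and Yudin [17], and thresholds against randomized algorithms appear in [18,19]. Smoothing a maximum of affine functions is an idea of Guzmán and Nemirovski [20]. The new ingredients are a solution set that is hard at all scales at once, and a firmly nonexpansive operator built from running maxima.

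Section 2 collects definitions and known facts. Section 3 gives the algorithm and the main theorems. Section 4 constructs the worst-case example and proves the lower bound. Section 5 contains applications.

## 2. Preliminaries

We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $J^A_\vartheta=(I+\vartheta A)^{-1}$ for the resolvent of a maximal monotone mapping $A$.

**Definition 2.1.** A mapping $G:\mathbb H\to\mathbb H$ is *firmly nonexpansive* if $\|Gt-Gs\|^2\le\langle Gt-Gs,t-s\rangle$ for all $t,s\in\mathbb H$.

**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. By concavity, $\omega(\rho)/\rho$ is nonincreasing.

**Definition 2.3.** An *evaluation* at $(w,\vartheta)\in\mathbb H\times(0,\infty)$ returns $Xw$, $J^Y_\vartheta w$ and $f(w)$. An *algorithm* chooses each pair $(w,\vartheta)$ as a measurable function of a random seed and the previous answers. For every $N\ge1$ it produces an output $\hat t_N\in\mathbb H$, which is a measurable function of the seed and the first $N$ answers.

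**Lemma 2.4.** ([21])

(i) *Resolvents, proximal mappings and projections are firmly nonexpansive. If $G$ and $G'$ are firmly nonexpansive, so are $I-G$ and $(G+G')/2$.*

(ii) *If $X:\mathbb H\to\mathbb H$ is monotone and Lipschitz and $Y$ is maximal monotone, then $X+Y$ is maximal monotone.*

(iii) *If $A$ is maximal monotone and has a zero, then $A^{-1}(0)$ is closed and convex, and $J^A_\lambda u\to P_{A^{-1}(0)}u$ as $\lambda\to\infty$ for every $u$.*

(iv) *If $\varphi$ is proper, convex and lower semicontinuous, then $x\mapsto\min_p\{\varphi(p)+\frac14\|x-p\|^2\}$ is convex and differentiable, with gradient $\frac12(I-\operatorname{prox}_{2\varphi})$.*

**Lemma 2.5.** ([5, Lemmas 3.4 and 3.5]) *Let the step sizes in (1.4) be chosen by the rule of [5], and let $q\in\Psi$. Then $\vartheta_r$ has a positive limit, and there is $\lambda\in(0,1)$ such that, for all large $r$,*

$$\|y_r-z_r\|\le\lambda\|w_r-z_r\|,\qquad \|y_r-q\|^2\le\|w_r-q\|^2-(1-\lambda^2)\|w_r-z_r\|^2.$$

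**Lemma 2.6.** ([7]) *Let $S$ be nonexpansive with a fixed point $q$, and let*

$$t_N=\frac1{N+1}t_0+\frac N{N+1}St_{N-1},\qquad N\ge1. \tag{2.1}$$

*Then $\|t_N-St_N\|\le2\|t_0-q\|/(N+1)$ for all $N\ge0$.*

## 3. Main results

Fix $\nu\in\{1,2\}$. We use the following assumptions.

**Assumption 3.1.**

(i) $X$ is monotone and $L$-Lipschitz, $Y$ is maximal monotone, and $\Psi\neq\emptyset$.

(ii) $f$ is a contraction with constant $\eta\in[0,1)$, and $q$ is given by (1.3). We put $\mu=1-\eta$.

(iii) If $\nu=2$, then also $X=\nabla F$ and $Y=\partial g$, where $F$ is convex and $g$ is proper, convex and lower semicontinuous.

**Assumption 3.2.** The error bound (1.5) holds with a modulus $\omega$. The number $D>0$ satisfies $\|t_0-q\|\le D$ and $\|f(q)-q\|\le D$, where $t_0$ is the starting point.

For $\delta>0$ put $E(\delta)=\min\{D,\sqrt{D\omega(\delta D)}\}$, so that $\mathcal R_\nu(N)=E(L/N^\nu)$. The function $E$ is nondecreasing, and

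$$E(\lambda\delta)\le\sqrt\lambda\,E(\delta)\qquad\text{for }\lambda\ge1. \tag{3.1}$$

---

**Algorithm 1: A self-adaptive viscosity algorithm in stages.**

**Initialization:** Choose $t_0\in\mathbb H$ and $\vartheta_0>0$. Put $\chi=1-\mu/2$ and $\delta_k=\chi^k/\vartheta_0$. Set $\vartheta:=\vartheta_0$ and $k:=0$.

**Step 1.** Put $n=\lceil8\mu^{-1}(\vartheta\delta_k)^{-1/\nu}\rceil$ and $x_{-1}=x_0=t_k$.

**Step 2.** For $j=1,\dots,n$, compute

$$w_j=x_{j-1}+\alpha_j(x_{j-1}-x_{j-2}),\qquad z_j=J^Y_{\vartheta/(1+\vartheta\delta_k)}\Big(\frac{w_j-\vartheta Xw_j+\vartheta\delta_kf(t_k)}{1+\vartheta\delta_k}\Big)$$

and $x_j$, where

$$\begin{cases}\alpha_j=0,\quad x_j=z_j-\vartheta(Xz_j-Xw_j),&\text{if }\nu=1;\\[1mm] \alpha_j=\frac{j-2}{j+1},\quad x_j=z_j,&\text{if }\nu=2.\end{cases}$$

If the test

$$\vartheta\|Xz_j-Xw_j\|\le\tfrac12\|z_j-w_j\| \tag{3.2}$$

fails for some $j$, halve $\vartheta$ and return to Step 1.

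**Step 3.** Put $t_{k+1}=x_n$, increase $k$ by one and return to Step 1.

**Output:** $\hat t_N$ is the last $t_k$ available after $N$ evaluations.

---

The algorithm uses $\eta$, but not $L$, $D$ or $\omega$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2,*

$$\langle f(q)-q,t-q\rangle\le D\operatorname{dist}(t,\Psi)\qquad\text{for all }t\in\mathbb H, \tag{3.3}$$

*and $\|J^{X+Y}_{1/\delta}f(q)-q\|\le E(\delta)$ for all $\delta>0$.*

*Proof.* Put $u=f(q)$. Since $q=P_\Psi u$, we have $\langle u-q,P_\Psi t-q\rangle\le0$, which gives (3.3).

Let $p=J^{X+Y}_{1/\delta}u$. Then $\delta(u-p)\in(X+Y)p$, so monotonicity gives $\langle u-p,p-q\rangle\ge0$. Hence $\|u-p\|^2+\|p-q\|^2\le D^2$. Moreover, by (3.3) and (1.5),

$$\|p-q\|^2\le\langle u-q,p-q\rangle\le D\operatorname{dist}(p,\Psi)\le D\,\omega(\delta D).\qquad\square$$

**Lemma 3.4.** *Under Assumption 3.1, every stage of Algorithm 1 terminates, and $\vartheta\ge1/\Lambda$ throughout, where $\Lambda=\max\{1/\vartheta_0,4L\}$. Moreover, the point $p_k=J^{X+Y}_{1/\delta_k}f(t_k)$ satisfies*

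$$\|t_{k+1}-p_k\|\le\tfrac\mu4\|t_k-p_k\|.$$

*Proof.* The test (3.2) holds whenever $\vartheta\le1/(2L)$, which proves the first assertion. Consider the successful pass through Step 2, and write $p=p_k$ and $\delta=\delta_k$. Note that $\vartheta\delta\le1$, and that $p$ is the zero of the $\delta$-strongly monotone mapping $A=X+Y+\delta(I-f(t_k))$.

**Case 1:** $\nu=1$. We have $(w_j-x_j)/\vartheta\in Az_j$. By strong monotonicity and (3.2),

$$\begin{aligned}
\|x_j-p\|^2&=\|w_j-p\|^2-\|w_j-z_j\|^2+\|x_j-z_j\|^2-2\langle w_j-x_j,z_j-p\rangle\\
&\le\|w_j-p\|^2-\tfrac34\|w_j-z_j\|^2-2\vartheta\delta\|z_j-p\|^2\\
&\le(1-\vartheta\delta/2)\|w_j-p\|^2.
\end{aligned}$$

The last step uses $as^2+bs'^2\ge\frac{ab}{a+b}(s+s')^2$ and $\vartheta\delta\le1$. Since $w_j=x_{j-1}$, the $n$ steps multiply the distance to $p$ by at most $e^{-n\vartheta\delta/4}\le e^{-2/\mu}\le\mu/4$.

**Case 2:** $\nu=2$. We follow the argument of [16]. The point $p$ minimizes $\Phi=F+g+\frac\delta2\|\cdot-f(t_k)\|^2$. Convexity of $F$ and (3.2) give

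$$F(x_j)\le F(w_j)+\langle Xx_j,x_j-w_j\rangle\le F(w_j)+\langle Xw_j,x_j-w_j\rangle+\frac{\|x_j-w_j\|^2}{2\vartheta}.$$

Also $(w_j-x_j)/\vartheta-Xw_j\in\partial(\Phi-F)(x_j)$. Adding the subgradient inequalities for $F$ at $w_j$ and for $\Phi-F$ at $x_j$, we get

$$2\vartheta(\Phi(x_j)-\Phi(y))\le\|w_j-y\|^2-\|x_j-y\|^2\qquad\text{for all }y.$$

Put $s_j=(j+1)/2$, $\Delta_j=\Phi(x_j)-\Phi(p)$ and $u_j=s_jx_j-(s_j-1)x_{j-1}$. Then $u_0=x_0$ and $s_jw_j-(s_j-1)x_{j-1}=u_{j-1}$. Taking $y=(1-1/s_j)x_{j-1}+p/s_j$ and multiplying by $s_j^2$ yields

$$2\vartheta\big(s_j^2\Delta_j-s_j(s_j-1)\Delta_{j-1}\big)\le\|u_{j-1}-p\|^2-\|u_j-p\|^2,$$

where the term containing $\Delta_0$ is absent. Since $s_j(s_j-1)\le s_{j-1}^2$, summation gives $2\vartheta s_n^2\Delta_n\le\|x_0-p\|^2$. Finally, $\Delta_n\ge\frac\delta2\|x_n-p\|^2$, so

$$\|x_n-p\|\le\frac{2}{(n+1)\sqrt{\vartheta\delta}}\|x_0-p\|\le\frac\mu4\|x_0-p\|.\qquad\square$$

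**Theorem 3.5.** *Under Assumption 3.1, the outputs of Algorithm 1 converge strongly to $q$. If Assumption 3.2 also holds, then $\|\hat t_N-q\|=O(\mathcal R_\nu(N))$ for every $\vartheta_0>0$. If in addition $\vartheta_0=1/(4L)$ and $\omega(\rho)\ge\rho/L$ for all $\rho\ge0$, then*

$$\|\hat t_N-q\|\le10^4(1-\eta)^{-3}\,\mathcal R_\nu(N)\qquad\text{for all }N\ge1.$$

*Proof.* Put $e_k=\|t_k-q\|$ and $d_k=\|J^{X+Y}_{1/\delta_k}f(q)-q\|$. Then $\|p_k-q\|\le\eta e_k+d_k$, and Lemma 3.4 gives

$$e_{k+1}\le(1+\tfrac\mu4)(\eta e_k+d_k)+\tfrac\mu4e_k\le\chi e_k+\tfrac54d_k. \tag{3.4}$$

By Lemma 2.4, $d_k\to0$. Hence $e_k\to0$.

Now let Assumption 3.2 hold. Lemma 3.3 and (3.1) give $d_j\le\chi^{-(k-j)/2}E(\delta_k)$ for $j\le k$. Since $\chi\ge1/2$ and $1-\sqrt\chi\ge\mu/4$, iterating (3.4) yields

$$e_k\le\chi^kD+\frac{5E(\delta_k)}{4\sqrt\chi(1-\sqrt\chi)}\le\chi^kD+\frac8\mu E(\delta_k). \tag{3.5}$$

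One pass through Step 2 costs at most $3n\le27\mu^{-1}(\vartheta\delta_k)^{-1/\nu}$ evaluations. Summing geometric series, first over the passes in a stage and then over the stages, shows that stages $0,\dots,k$ cost at most

$$\frac{27}{\mu}\cdot\frac1{1-2^{-1/2}}\cdot\frac1{1-\sqrt\chi}\Big(\frac\Lambda{\delta_k}\Big)^{1/\nu}\le\frac{400}{\mu^2}\Big(\frac\Lambda{\delta_k}\Big)^{1/\nu}.$$

If stage $k$ is the one in progress after $N$ evaluations, it follows that $\delta_k\le\Lambda\sigma_N$, where $\sigma_N=(400/(\mu^2N))^\nu$. By (3.5),

$$\|\hat t_N-q\|\le D\min\{1,\vartheta_0\Lambda\sigma_N\}+\frac8\mu E(\Lambda\sigma_N). \tag{3.6}$$

By (3.1), $\mathcal R_\nu(N)\ge N^{-\nu/2}E(L)$, and both terms in (3.6) are $O(\mathcal R_\nu(N))$.

Under the last hypotheses of the theorem, $\Lambda=4L$, $\vartheta_0\Lambda=1$ and $\mathcal R_\nu(N)\ge DN^{-\nu/2}$. The first term in (3.6) is then at most $D\sqrt{\sigma_N}\le400\mu^{-2}\mathcal R_\nu(N)$. The second is at most $6400\mu^{-3}\mathcal R_\nu(N)$ by (3.1). $\square$

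**Remark 3.6.** The proof uses (1.5) only along a sequence of pairs $(t,v)$ tending to $(q,0)$. The estimate $O(\mathcal R_\nu(N))$ therefore remains true if (1.5) holds only near $(q,0)$: one iterates (3.4) from a later index.

Next we give a rate for (1.4). In [5], the two inertial terms are capped in norm by sequences $\varepsilon_r,\varpi_r=o(\delta_r)$. We read the range $[1,\infty)$ printed there for these sequences as $(0,\infty)$.

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold with $\omega(\rho)=\kappa\rho$. Run (1.4) with the step-size rule of [5], with $\delta_r=a/(r+a)$ for some $a>1/(1-\eta)$, and with $\varepsilon_r+\varpi_r=O(r^{-3/2})$. Then $\|t_r-q\|=O(r^{-1/2})$.*

*Proof.* Since $(w_r-y_r)/\vartheta_r\in(X+Y)z_r$, Lemma 2.5 and (1.5) give, for large $r$,

$$\operatorname{dist}(y_r,\Psi)\le(1+2\kappa/\vartheta_r)\|w_r-z_r\|.$$

Write $t_{r+1}-q=(y_r-q)+\delta_r(f(y_r)-y_r)$. Using (3.3) and $\|f(y_r)-y_r\|\le D+2\|y_r-q\|$, we obtain

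$$\|t_{r+1}-q\|^2\le(1-2\mu\delta_r+8\delta_r^2)\|y_r-q\|^2+2\delta_rD\operatorname{dist}(y_r,\Psi)+2\delta_r^2D^2.$$

For large $r$, the first factor lies in $[\frac12,1-\frac32\mu\delta_r]$. By Lemma 2.5 there is a constant $C$ such that

$$\begin{aligned}\|t_{r+1}-q\|^2&\le(1-\tfrac32\mu\delta_r)\|w_r-q\|^2-\tfrac{1-\lambda^2}2\|w_r-z_r\|^2+C\delta_r\|w_r-z_r\|+2\delta_r^2D^2\\&\le(1-\tfrac32\mu\delta_r)\|w_r-q\|^2+O(\delta_r^2).\end{aligned}$$

Also,

$$\|w_r-q\|^2\le\Big(1+\frac{\mu\delta_r}2\Big)\|t_r-q\|^2+\Big(1+\frac2{\mu\delta_r}\Big)(\varepsilon_r+\varpi_r)^2.$$

Hence, for some $C'$ and all large $r$,

$$\|t_{r+1}-q\|^2\le\Big(1-\frac{a\mu}{r+a}\Big)\|t_r-q\|^2+\frac{C'}{(r+a)^2}.$$

Induction gives $\|t_r-q\|^2\le K/(r+a)$ for a sufficiently large $K\ge C'/(a\mu-1)$. $\square$

Our main theorem shows that the rates of Theorem 3.5 cannot be improved, and that the exponent in Theorem 3.7 is optimal for monotone inclusions.

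**Theorem 3.8.** *Let $\mathbb H$ be separable and infinite-dimensional. Let $\nu\in\{1,2\}$, $L,D>0$, $\eta\in[0,1)$ and $\zeta\in(0,1)$, and let $\omega$ be a modulus with*

$$\omega(\rho)\ge640\rho/L\qquad\text{for all }\rho\ge0. \tag{3.7}$$

*For every algorithm there is a problem satisfying Assumptions 3.1 and 3.2 such that, with probability at least $1-\zeta$,*

$$\|\hat t_N-q\|\ge\frac1{60}\,\mathcal R_\nu(N)\qquad\text{for all }N\ge1. \tag{3.8}$$

*In this problem $t_0=0$, $Y=0$, $f(t)=\eta t$, $\|q\|=D$, and $X/L$ is firmly nonexpansive. For a deterministic algorithm, (3.8) holds with certainty.*

**Remark 3.9.** (i) When $Y=0$ we have $\|Xt\|\le L\operatorname{dist}(t,\Psi)$, so (1.5) already forces $\omega(\rho)\ge\rho/L$ on the range of $\|X(\cdot)\|$. Condition (3.7) asks for a numerical factor more, which we have not optimized.

(ii) Let $\omega(\rho)=\kappa\rho$. On the problem of Theorem 3.8, the step $t^+=t-Xt/L$ satisfies

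$$\operatorname{dist}(t^+,\Psi)^2\le\big(1-(\kappa L)^{-2}\big)\operatorname{dist}(t,\Psi)^2,\qquad\|t^+-t\|\le\operatorname{dist}(t,\Psi).$$

Thus some solution is found to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ evaluations. For small $\epsilon$, the number needed for $q$ has order $\kappa LD^2/\epsilon^2$ when $\nu=1$, and $\sqrt{\kappa L}\,D/\epsilon$ when $\nu=2$.

## 4. A worst-case example

This section proves Theorem 3.8. Replacing $X$ by $x\mapsto X(Dx)/(LD)$ and $\omega$ by $\rho\mapsto\omega(LD\rho)/D$, we may assume that

$$L=D=1,\qquad\omega(\rho)\ge640\rho.$$

Then $\omega$ is an increasing bijection of $[0,\infty)$.

We first work in $\ell^2$, with standard basis $e_1,e_2,\dots$. Inequalities between vectors are coordinatewise, and $\Pi_k$ is the projection onto $\operatorname{span}\{e_1,\dots,e_k\}$.

### 4.1. The solution set

Put $T_1=1$ and define recursively

$$\rho_i=\omega^{-1}(10T_i),\qquad b_i=4\rho_i^{1/\nu},\qquad T_{i+1}=(1-b_i)T_i. \tag{4.1}$$

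By induction, $0<\rho_i\le1/64$ and $0<b_i\le1/2$, and all three sequences are strictly decreasing. They tend to zero, since a positive limit of $T_i$ would keep $b_i$ bounded away from zero. Define

$$h_i=\sqrt{b_iT_i},\qquad\gamma_i=\frac{T_i}{h_i}=\frac{h_i}{b_i},\qquad\tau_i=\frac{h_i^2}{8\gamma_i}\le\frac{h_i}{16}.$$

The sequence $h_i$ is decreasing and $\sum_{j\ge i}h_j^2=T_i$. In particular, $h=(h_i)$ is a unit vector.

**Lemma 4.1.** *For all $N\ge1$, we have $T_{N+1}\ge\mathcal R_\nu(N)^2/2560$.*

*Proof.* Let $k$ be the first index with $b_k\le1/(2N)$. Then

$$T_{N+1}\ge T_{k+N}\ge\Big(1-\frac1{2N}\Big)^NT_k\ge\frac{T_k}2.$$

This suffices if $k=1$. If $k>1$, then $\rho_{k-1}>(8N)^{-\nu}\ge N^{-\nu}/64$, and therefore

$$T_k\ge\frac{T_{k-1}}2=\frac{\omega(\rho_{k-1})}{20}\ge\frac{\omega(N^{-\nu})}{1280}.\qquad\square$$

We now introduce affine constraints and their running maxima:

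$$a_i=\sum_{j<i}h_je_j+2\gamma_ie_i,\qquad v_i(x)=\langle a_i,h-x\rangle,\qquad m_i(x)=\max\{0,v_1(x),\dots,v_i(x)\},$$

with $m_0=0$. Note that $a_i\ge0$ and $\langle a_i,h\rangle=1+T_i$. Put

$$Q=\{x:x\ge-h\},\qquad C=\{x\in Q:v_i(x)\le0\text{ for all }i\},$$

$$W_k=\{x:|x_j|\le\tau_j\text{ for all }j\ge k\}.$$

The set $C$ will be the solution set, and the $k$th query of the algorithm will lie in $W_k$.

**Lemma 4.2.**

(i) *The point of minimum norm in $C$ is $h$.*

(ii) *For all $x\in\ell^2$ and $n\ge0$,*

$$\operatorname{dist}(x,C)\le\operatorname{dist}(x,Q)+m_n(x)+4T_{n+1}.$$

(iii) *For every finitely supported real sequence $(\lambda_i)$,*

$$\Big\|\sum_i\lambda_ia_i\Big\|^2\le5\Big(\sum_i\lambda_i\Big)^2+5\sum_i\gamma_i^2\lambda_i^2.$$

(iv) *For all $x$ and $i$,*

$$v_i(x)-v_{i+1}(x)=h_i^2-(2\gamma_i-h_i)x_i+2\gamma_{i+1}x_{i+1}. \tag{4.2}$$

*If $x\in W_k$ and $i\ge k$, this difference is at least $h_i^2/2$.*

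*Proof.* Put $S_i=\sum_{j\le i}h_j(h_j-x_j)$. Since $v_i(x)=S_{i-1}+2\gamma_i(h_i-x_i)$, we have

$$S_i=\Big(1-\frac{b_i}2\Big)S_{i-1}+\frac{b_i}2v_i(x),\qquad S_0=0.$$

Induction gives $S_i\le m_i(x)$ for all $i$.

(i) Clearly $h\in C$. If $x\in C$, then all $S_i\le0$, so $\langle h,h-x\rangle\le0$. Hence $h=P_C0$.

(ii) First let $x\in Q$, so that $h_j-x_j\le2h_j$ for all $j$. For $i>n$,

$$v_i(x)\le S_n+2\sum_{n<j<i}h_j^2+4T_i\le m_n(x)+4T_{n+1}=:s.$$

The bound $v_i(x)\le s$ also holds for $i\le n$. As $\langle a_i,h\rangle\ge1$, we get $x+sh\in C$, and so $\operatorname{dist}(x,C)\le s$.

For general $x$, apply this to $P_Qx$. Since $P_Qx\ge x$ and $a_i\ge0$, we have $m_n(P_Qx)\le m_n(x)$.

(iii) Write $a_i=h+d_i+\gamma_ie_i$, where $d_i=\gamma_ie_i-\sum_{j\ge i}h_je_j$. For $i<k$,

$$\langle d_i,d_k\rangle=-\gamma_kh_k+T_k=0,\qquad\|d_i\|^2=\gamma_i^2-T_i\le\gamma_i^2.$$

Thus $\|\sum\lambda_ia_i\|\le|\sum\lambda_i|+2(\sum\gamma_i^2\lambda_i^2)^{1/2}$, and the Cauchy–Schwarz inequality gives the claim.

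(iv) We have $a_i-a_{i+1}=(2\gamma_i-h_i)e_i-2\gamma_{i+1}e_{i+1}$ and $\langle a_i-a_{i+1},h\rangle=h_i^2$. This proves (4.2). For $x\in W_k$ and $i\ge k$, its right side is at least $h_i^2-h_i^2/4-h_{i+1}^2/4\ge h_i^2/2$. $\square$

### 4.2. The operators

Call a mapping $G:\ell^2\to\ell^2$ a *chain* if

$$Gx=G(\Pi_kx)\in\operatorname{span}\{e_1,\dots,e_k\}\qquad\text{for all }k\ge1\text{ and }x\in W_k.$$

For $\nu=1$, we let a constraint contribute only when its violation exceeds all earlier violations. This hides the later constraints without destroying monotonicity or Lipschitz continuity.

**Lemma 4.3.** *Let $\nu=1$ and $c_i=1/(10\gamma_i^2)=4\rho_i/\omega(\rho_i)$. Then*

$$G_1x=-\sum_{i\ge1}c_i\big(m_i(x)-m_{i-1}(x)\big)a_i$$

*defines a firmly nonexpansive chain. Moreover, $G_1x\le0$ and $\|G_1x\|\ge c_nm_n(x)$ for all $x$ and all $n\ge1$.*

*Proof.* The sequence $c_i$ is nonincreasing, and $c_1\le1/10$. Put $g_i=m_i-m_{i-1}=(v_i-m_{i-1})_+$, and let $G^{(n)}$ be the $n$th partial sum of the series, including its sign.

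Fix two points $x,x'$, and let $\Delta$ denote the value at $x$ minus the value at $x'$. The positive part is firmly nonexpansive on $\mathbb R$, so $\Delta g_i(\Delta v_i-\Delta m_{i-1})\ge(\Delta g_i)^2$. Hence

$$\Delta g_i\,\Delta v_i\ge\Delta g_i\,\Delta m_i=\tfrac12(\Delta g_i)^2+\tfrac12\big[(\Delta m_i)^2-(\Delta m_{i-1})^2\big]. \tag{4.3}$$

Put $\lambda_i=c_i\Delta g_i$. Put also $\pi_i=c_i-c_{i+1}$ for $i<n$, and $\pi_n=c_n$. With all sums taken over $i\le n$, we have

$$\pi_i\ge0,\qquad\sum\pi_i=c_1,\qquad\sum\pi_i\Delta m_i=\sum\lambda_i.$$

Multiply (4.3) by $c_i$ and sum by parts. The Cauchy–Schwarz inequality and Lemma 4.2(iii) then give

$$\begin{aligned}
\langle\Delta G^{(n)},x-x'\rangle=\sum\lambda_i\Delta v_i&\ge\frac12\sum\frac{\lambda_i^2}{c_i}+\frac12\sum\pi_i(\Delta m_i)^2\\
&\ge5\sum\gamma_i^2\lambda_i^2+5\Big(\sum\lambda_i\Big)^2\ge\|\Delta G^{(n)}\|^2.
\end{aligned} \tag{4.4}$$

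Thus $G^{(n)}$ is firmly nonexpansive.

Now take $x'=h$, where every $g_i$ vanishes. Then $\lambda_i=c_ig_i(x)\ge0$, and the left side of (4.4) is at most $\|x-h\|^2$. Consequently, $\sum_{i\ge1}\lambda_i$ and $\sum_{i\ge1}\gamma_i^2\lambda_i^2$ are finite. By Lemma 4.2(iii), the series defining $G_1x$ converges in norm. As a pointwise limit of the $G^{(n)}$, the mapping $G_1$ is firmly nonexpansive.

Clearly $G_1x\le0$, and

$$\|G_1x\|\ge\langle-G_1x,h\rangle\ge\sum_{i\le n}c_ig_i(x)\ge c_nm_n(x).$$

Finally, let $x\in W_k$. Lemma 4.2(iv) gives $g_i(x)=0$ for $i>k$, so $G_1x=G^{(k)}x$. The same holds for $\Pi_kx\in W_k$. The mapping $G^{(k)}$ depends only on the first $k$ coordinates and takes its values in their span. Hence $G_1$ is a chain. $\square$

For $\nu=2$ the operator must be a gradient, and we smooth a weighted sum of the running maxima instead. The function

$$\varphi=\sum_{i\ge1}(\rho_i-\rho_{i+1})m_i$$

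is nonnegative, convex and lower semicontinuous. It vanishes exactly where all $v_i\le0$, and in particular at $h$.

**Lemma 4.4.** *Let $\nu=2$. Then $G_2=I-\operatorname{prox}_{2\varphi}$ is a firmly nonexpansive chain, and $G_2x\le0$ for all $x$. If $\|G_2x\|<2\rho_n$, then $m_n(x-G_2x)=0$.*

*Proof.* Firm nonexpansiveness follows from Lemma 2.4. Let $p=\operatorname{prox}_{2\varphi}x$. The function $\varphi$ is nonincreasing for the coordinatewise order. Replacing $p$ by $\max\{p,x\}$ therefore increases neither $\varphi(p)$ nor $\|p-x\|$. By uniqueness, $p\ge x$, that is, $G_2x\le0$.

Suppose that $s=m_n(p)>0$. Since $\langle a_j,h\rangle\ge1$ for all $j$, we have $m_i(p+sh)\le m_i(p)-s$ for $i\ge n$, and $m_i(p+sh)\le m_i(p)$ for $i<n$. As $\frac12G_2x\in\partial\varphi(p)$,

$$\tfrac s2\langle G_2x,h\rangle\le\varphi(p+sh)-\varphi(p)\le-s\rho_n.$$

Thus $\|G_2x\|\ge2\rho_n$, which proves the last assertion.

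It remains to prove the chain property. Let $x\in W_k$, and put

$$\varphi_k=\sum_{i<k}(\rho_i-\rho_{i+1})m_i+\rho_km_k\le\varphi,\qquad\bar p=\operatorname{prox}_{2\varphi_k}x.$$

The function $\varphi_k$ depends only on the first $k$ coordinates. Hence $x-\bar p$ lies in their span and depends only on $\Pi_kx$.

The $k$th coordinate enters $\varphi_k$ only through $\rho_km_k$, so $\varphi_k$ is $2\gamma_k\rho_k$-Lipschitz in that coordinate. It follows that $|\bar p_k-x_k|\le4\gamma_k\rho_k$. When $x$ is replaced by $\bar p$, the expression (4.2) is unchanged for $i>k$. For $i=k$ it changes by at most

$$8\gamma_k^2\rho_k=\tfrac12\gamma_k^2b_k^2=\tfrac12h_k^2.$$

By Lemma 4.2(iv), $v_k(\bar p)\ge v_{k+1}(\bar p)\ge\cdots$. Therefore $m_i(\bar p)=m_k(\bar p)$ for $i\ge k$, and $\varphi(\bar p)=\varphi_k(\bar p)$. Since $\varphi\ge\varphi_k$ everywhere, $\bar p=\operatorname{prox}_{2\varphi}x$. The same argument applies to $\Pi_kx$, so $G_2$ is a chain. $\square$

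**Lemma 4.5.** *For $\nu\in\{1,2\}$, the mapping*

$$\bar X=\tfrac12\big(G_\nu+I-P_Q\big)$$

*is a firmly nonexpansive chain with zero set $C$, and*

$$\operatorname{dist}(x,C)\le\omega(\|\bar Xx\|)\qquad\text{for all }x\in\ell^2.$$

*For $\nu=2$ it is the gradient of a convex function.*

*Proof.* The mapping $I-P_Q$ acts coordinatewise and is a chain because $\tau_j\le h_j$. Thus $\bar X$ is a firmly nonexpansive chain. For $\nu=2$, Lemma 2.4(iv), applied to $\varphi$ and to the indicator function of $Q$, shows that $\bar X$ is the gradient of a convex function.

Put $\rho=\|\bar Xx\|$. Both $G_\nu x$ and $x-P_Qx$ are coordinatewise nonpositive, so

$$\|G_\nu x\|\le2\rho,\qquad\operatorname{dist}(x,Q)\le2\rho. \tag{4.5}$$

In both cases, $G_\nu x=0$ exactly when all $v_i(x)\le0$. Hence the zero set of $\bar X$ is $C$.

Let $\rho>0$, and let $n\ge0$ be the least integer with $\rho_{n+1}\le\rho$. By (4.1), $4T_{n+1}\le\frac25\omega(\rho)$. If $n\ge1$, then $\rho<\rho_n$.

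**Case 1:** $\nu=1$. If $n\ge1$, Lemma 4.3 and (4.5) give

$$m_n(x)\le\frac{2\rho}{c_n}=\frac\rho2\cdot\frac{\omega(\rho_n)}{\rho_n}\le\frac{\omega(\rho)}2.$$

The resulting bound is trivial for $n=0$. By Lemma 4.2(ii),

$$\operatorname{dist}(x,C)\le2\rho+\tfrac9{10}\omega(\rho)\le\omega(\rho).$$

**Case 2:** $\nu=2$. Put $p=x-G_2x$. Then $m_n(p)=0$, by Lemma 4.4 if $n\ge1$ and by definition if $n=0$. Since $p\ge x$, we have $\operatorname{dist}(p,Q)\le\operatorname{dist}(x,Q)$. Lemma 4.2(ii), applied to $p$, gives

$$\operatorname{dist}(x,C)\le\|x-p\|+\operatorname{dist}(p,Q)+4T_{n+1}\le4\rho+\tfrac25\omega(\rho)\le\omega(\rho).\qquad\square$$

### 4.3. Proof of Theorem 3.8

For an orthonormal sequence $\{u_j\}$ in $\mathbb H$, define the isometry $Ux=\sum_jx_ju_j$ and put

$$X=U\bar XU^*,\qquad Y=0,\qquad f(t)=\eta t,\qquad t_0=0.$$

Then $X$ is firmly nonexpansive, and it is the gradient of a convex function if $\nu=2$. Moreover,

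$$\Psi=\{t:U^*t\in C\},\qquad\operatorname{dist}(t,\Psi)=\operatorname{dist}(U^*t,C),\qquad\|Xt\|=\|\bar XU^*t\|.$$

By Lemma 4.2(i), $q=P_\Psi0=Uh$. By Lemma 4.5, Assumptions 3.1 and 3.2 hold for every choice of $\{u_j\}$. Only the values of $X$ depend on this choice, so we disregard the other parts of the answers.

Fix an algorithm. We select $\{u_j\}$ as a subsequence of a fixed orthonormal sequence while simulating the algorithm. The vectors $u_j$ will not depend on the seed.

Suppose that $u_1,\dots,u_{k-1}$ and the first $k-1$ simulated answers have been defined. They determine random query points $w_1,\dots,w_k$ and outputs $\hat t_1,\dots,\hat t_{k-1}$. By Bessel's inequality, the inner products of these finitely many random vectors with the members of the fixed sequence tend to zero for every seed, and hence in probability. We can therefore choose a member $u_k$, later than those already chosen, such that

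$$|\langle w_j,u_k\rangle|\le\tau_k\quad(j\le k),\qquad|\langle\hat t_j,u_k\rangle|\le\tau_k\quad(j<k) \tag{4.6}$$

holds with probability at least $1-2^{-k}\zeta$. Put $U_kx=\sum_{j\le k}x_ju_j$, and define the $k$th simulated answer to be $U_k\bar XU_k^*w_k$. This completes the induction.

With probability at least $1-\zeta$, (4.6) holds for all $k$. On this event $U^*w_k\in W_k$ for every $k$, so the chain property gives

$$Xw_k=U\bar X(\Pi_kU^*w_k)=U_k\bar XU_k^*w_k.$$

Thus the simulated answers are the true ones, and the simulated run coincides with the run on $X$. On the same event, (4.6) and Lemma 4.1 give, for every $N\ge1$,

$$\|\hat t_N-q\|^2\ge\sum_{j>N}(h_j-\tau_j)^2\ge\Big(\frac{15}{16}\Big)^2T_{N+1}\ge\frac{\mathcal R_\nu(N)^2}{3600}.$$

This is (3.8). For a deterministic algorithm the event does not depend on the seed and has positive probability, so it is certain. $\square$

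## 5. Application

### 5.1. Best approximation problem

Let $S:\mathbb H\to\mathbb H$ be nonexpansive with a fixed point, and suppose that

$$\operatorname{dist}(t,Fix(S))\le\omega(\|t-St\|)\qquad\text{for all }t\in\mathbb H. \tag{5.1}$$

The task is to compute $q=P_{Fix(S)}t_0$ from values of $S$, given that $\|t_0-q\|\le D$. Halpern's iteration is known to be optimal for the residual [8]. It is also optimal, up to an absolute constant, for the distance to $q$.

**Corollary 5.1.** *Let $\mathbb H$ be separable and infinite-dimensional, let $\omega$ be a modulus with $\omega(\rho)\ge640\rho$, and take $L=1$ in (1.6).*

(i) *For every such $S$, the iteration (2.1) satisfies $\|t_N-q\|\le\sqrt5\,\mathcal R_1(N)$ for all $N\ge1$.*

(ii) *For every algorithm and every $\zeta\in(0,1)$, there is such an $S$, which is even firmly nonexpansive, for which $\|\hat t_N-q\|\ge\mathcal R_1(N)/60$ holds for all $N\ge1$ with probability at least $1-\zeta$.*

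*Proof.* (i) Put $e_N=\|t_N-q\|$. By induction, $e_N\le D$. Lemma 2.6 and (5.1) give

$$\operatorname{dist}(St_{N-1},Fix(S))\le\operatorname{dist}(t_{N-1},Fix(S))\le2\omega(D/N).$$

Square the identity $(N+1)(t_N-q)=(t_0-q)+N(St_{N-1}-q)$, and estimate the inner product as in (3.3). We obtain

$$(N+1)^2e_N^2\le N^2e_{N-1}^2+4ND\,\omega(D/N)+D^2.$$

Since $N\omega(D/N)$ is nondecreasing in $N$, summation gives

$$e_N^2\le4D\omega(D/N)+\frac{D^2}{N+1}\le5D\omega(D/N).$$

(ii) Translate $t_0$ to the origin and apply Theorem 3.8 with $\nu=1$, $L=1$, $\eta=0$ and $S=I-X$. $\square$

### 5.2. Bilevel minimization problem

Consider the problem of minimizing $\frac12\|t\|^2$ over $\Psi=\operatorname{argmin}(F+g)$. It is the case $\nu=2$, $f(t)=\eta t$ of (1.3).

The $\ell_1$-regularized least-squares models used in [5] for image recovery and classification fit this setting. For them, $X+Y$ is polyhedral and has a local linear error bound [22]. By Remark 3.6, Algorithm 1 with $\nu=2$ approaches their minimum-norm solution with error $O(1/N)$. Theorem 3.8 makes no claim about these particular finite-dimensional models.

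Accuracy in bilevel optimization is often measured by the upper-level objective together with feasibility. The lower bound also applies to this criterion.

**Corollary 5.2.** *Under the hypotheses of Theorem 3.8 with $\nu=2$, for every algorithm there is a convex function $F$ with $L$-Lipschitz gradient, satisfying (1.5) with $g=0$ and $\|q\|=D$, such that with probability at least $1-\zeta$,*

$$\max\Big\{\tfrac12\|\hat t_N\|^2-\tfrac12\|q\|^2,\ D\operatorname{dist}(\hat t_N,\Psi)\Big\}\ge\frac{\mathcal R_2(N)^2}{14400}\qquad\text{for all }N\ge1.$$

*Proof.* Since $q=P_\Psi0$, we have $-\langle q,t-q\rangle\le D\operatorname{dist}(t,\Psi)$ for all $t$. Hence

$$\tfrac12\|t-q\|^2\le\tfrac12\|t\|^2-\tfrac12\|q\|^2+D\operatorname{dist}(t,\Psi),$$

and (3.8) gives the result. $\square$

## 6. Conclusions

For concave error bounds satisfying (3.7), Theorems 3.5 and 3.8 determine the optimal rate of strong convergence to the prescribed solution in an infinite-dimensional separable Hilbert space. Under a linear error bound, no choice of inertia or step sizes improves the order $N^{-1/2}$ for general monotone inclusions. For convex minimization, an inertial method attains $N^{-1}$, and this order is optimal too. We have not determined the sharp dependence on the contraction constant, the complexity when (3.7) fails, or the optimal rate in a fixed finite dimension.

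## References

[1] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[2] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[4] A. Gibali, D.V. Thong, Tseng type methods for solving inclusion problems and its applications, Calcolo 55 (2018) 49.

[5] S. Suantai, P. Chuasuk, W. Cholamjiak, B. Tan, P. Peeyada, A self-adaptive two-step inertial–viscosity algorithm for monotone inclusion problems with applications to medical image restoration and multi-class classification, J. Comput. Appl. Math. 491 (2027) 118047.

[6] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

[7] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

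[8] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proceedings of the 39th International Conference on Machine Learning, 2022.

[9] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, in: Advances in Neural Information Processing Systems 37, 2024.

[10] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[11] D. Leventhal, Metric subregularity and the proximal point method, J. Math. Anal. Appl. 360 (2009) 681–688.

[12] J.M. Borwein, G. Li, M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017) 1–33.

[13] R.T. Marcavillaca, F. Roldán, Inexact warped resolvent iterations, arXiv:2606.15426, 2026.

[14] P. Chen, X. Shi, R. Jiang, J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, in: Advances in Neural Information Processing Systems 37, 2024.

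[15] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari, An accelerated gradient method for convex smooth simple bilevel optimization, in: Advances in Neural Information Processing Systems 37, 2024.

[16] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.

[19] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[20] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.

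[22] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Stud. 14 (1981) 206–214.
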